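# A Short Proof of a Rademacher Complexity Bound for Deep Unfolding RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep unfolding recurrent neural networks (RNNs) are obtained by unrolling an optimization algorithm over layers and time steps. Joukovsky, Mukherjee, Luong and Deligiannis bounded their Rademacher complexity in terms of weight norms and the square root of the unrolled depth. We give a short, self-contained proof of this inequality with its original constants. The proof tracks the conditional value at risk of the Rademacher supremum, which obeys a linear recursion across layers. It also gives a sharper bound, which is independent of the width and, for contractive weights, bounded in the number of time steps. As usual in contraction arguments, the activations are fixed 1-Lipschitz functions that vanish at zero. Some such hypothesis is necessary: we show that the published statement is false when the activation depends on the weights through its side information. For that setting, the same method gives a corrected bound.

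## 1 INTRODUCTION

Deep unfolding turns the iterations of an optimization algorithm into the layers of a trainable network [Gregor and LeCun, 2010]. Applied to sequential sparse recovery, it produces recurrent models such as $\ell_1$-$\ell_1$-RNN [Le et al., 2019] and reweighted-RNN [Luong et al., 2020]. The main theorem of Joukovsky et al. [2021, Theorem 3.3], also stated by Luong et al. [2020], bounds the Rademacher complexity of reweighted-RNN with $d$ layers and $T$ time steps on $m$ samples. Up to norm factors and logarithms, the bound is $\sqrt{dT/m}$.

Bounds of this kind are usually proved by removing one layer at a time. Neyshabur et al. [2015] did so in expectation, losing a factor of two per layer. Golowich et al. [2018] moved these factors inside the logarithm of an exponential moment, where they cost only the square root of the depth. Their method was taken up by Barron and Klusowski [2019] and by Nakhleh and Nowak [2026]. It is the closest predecessor of our argument and the shortest earlier route we know to such bounds. We believe that the original proof follows it too, although we could not consult the supplementary material containing that proof.

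The exponential method relies on the contraction inequality for increasing convex functions [Ledoux and Talagrand, 1991, Theorem 4.12], whose classical proof is a case analysis. In a recurrent network, each layer also adds an input term to the exponent. These terms depend on the same random signs, so they must be carried through the remaining layers or separated by Hölder's inequality.

We keep the idea of Golowich et al. that the factors of two should end up inside a logarithm, but replace the exponential by the positive part $(z-s)_+$. A positive part is a supremum with one additional element, so the elementary contraction argument for expectations applies to it. It is also subadditive, so the input terms separate at no cost.

This paper makes three contributions:

- We prove the inequality of Joukovsky et al. for fixed activations, using two short lemmas and one linear recursion. No contraction or concentration theorem is assumed.
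- The proof removes the dependence on the width. For contractive weights, it also removes the growth in $T$.
- We show that the published statement fails if the side information varies with the weights, so that reading of it cannot be proved. We give a valid bound for the fully trainable model.

Section 2 describes the model, and Section 3 states the results. Section 4 contains the entire proof of the main theorem. The supplementary material concerns only the third contribution.

## 2 BACKGROUND TO DEEP UNFOLDING RNNs

### 2.1 REWEIGHTED-RNN

**Deep Unfolded RNN:** The network receives inputs $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ and starts from $\mathbf h_0^{(d)}=\mathbf h_0\in\mathbb R^h$. With the convention $\mathbf h_t^{(0)}=\mathbf h_{t-1}^{(d)}$, it computes

$$\mathbf h_t^{(l)}=\phi\big(\mathbf W_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t\big),\qquad 1\le l\le d,\quad 1\le t\le T,\tag{1}$$

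where the activation $\phi$ acts entrywise. In reweighted-RNN, the weights are built from matrices $\mathbf A,\mathbf D,\mathbf P,\mathbf Z_l$ and a scalar $c>0$. Writing $\mathbf M=\mathbf I-\frac1c\mathbf D^{\mathrm T}\mathbf A^{\mathrm T}\mathbf A\mathbf D$, they are

$$\mathbf U_l=\tfrac1c\mathbf Z_l\mathbf D^{\mathrm T}\mathbf A^{\mathrm T},\qquad \mathbf W_1=\mathbf Z_1\mathbf M\mathbf P,\qquad \mathbf W_l=\mathbf Z_l\mathbf M\quad(l>1).\tag{2}$$

Our upper bounds hold for arbitrary weight matrices, whether or not they have this form.

**Proximal Activation:** A unit of reweighted-RNN applies

$$\Phi_{a,b,v}(u)=\arg\min_z\Big\{\tfrac12(z-u)^2+a|z|+b|z-v|\Big\}.$$

Its thresholds $a,b\ge0$ are the corresponding entries of $\frac{\lambda_1}{c}\mathbf g_l$ and $\frac{\lambda_2}{c}\mathbf g_l$, where $\lambda_1,\lambda_2,\mathbf g_l$ are further parameters. Its side information $v$ is the corresponding entry of $\mathbf P\mathbf h_{t-1}^{(d)}$.

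Let $z_+=\max(z,0)$ and $S_a(u)=\operatorname{sign}(u)(|u|-a)_+$. Minimizing separately over $z\ge v$ and $z\le v$ gives

$$\Phi_{a,b,v}(u)=\operatorname{median}\big(v,\ S_a(u-b),\ S_a(u+b)\big).\tag{3}$$

Thus $\Phi_{a,b,v}$ is 1-Lipschitz, and it vanishes at zero if $a\ge b$ or $v=0$.

### 2.2 THE HYPOTHESIS ON THE ACTIVATION

The published theorem constrains only the weights $\mathbf W_l,\mathbf U_l$. We read it with the standard hypothesis of the contraction method [Golowich et al., 2018], and allow the activation to vary with time, layer and sample.

**Assumption 2.1.** *For each time step, layer and sample, the activation in (1) is a 1-Lipschitz function that (i) does not depend on the trained parameters, (ii) is common to the units of the layer, and (iii) vanishes at zero.*

For $\Phi_{a,b,v}$, this means that the thresholds and side information are shared within a layer and held fixed when the supremum over networks is taken. This is a restriction on the architecture. Section 3.2 shows that the inequality becomes false if any one of (i)–(iii) is dropped.

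## 3 GENERALIZATION ERROR BOUNDS

**Notation:** The sample $S$ consists of $m$ input sequences. The matrix $\mathbf X_t\in\mathbb R^{n\times m}$ has their time-$t$ inputs $\mathbf x_{t,i}$ as columns. The norm $\|\cdot\|_{p,\infty}$ is the largest $\ell_p$-norm of a row. The vector $\boldsymbol\epsilon$ is uniform on $\{\pm1\}^m$. Given norm bounds $\alpha_l,\beta_l\ge0$, put

$$\Lambda_l=\prod_{k=l+1}^d\alpha_k\quad(0\le l\le d),\qquad \Gamma=\sum_{l=1}^d\beta_l\Lambda_l.$$

Quotients $(x^T-1)/(x-1)$ stand for $1+x+\dots+x^{T-1}$, also when $x=1$.

**Definition 3.1** (Empirical Rademacher Complexity). *For a class $\mathcal F$ of real-valued functions of an input sequence,*

$$\mathfrak R_S(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(\mathbf x_{1,i},\dots,\mathbf x_{T,i}).$$

For a network, $f$ is a coordinate of $\mathbf h_T^{(d)}$. Our upper bounds allow the supremum to range over the coordinate and its sign as well. They give generalization error bounds for bounded Lipschitz losses in the usual way [Shalev-Shwartz and Ben-David, 2014, Chapter 26].

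### 3.1 THE MAIN BOUND

**Theorem 3.2** (Empirical Rademacher Complexity of the Unfolded RNN). *Under Assumption 2.1, let $\mathcal F_{d,T}$ be the class of networks (1) with $\|\mathbf W_l\|_{1,\infty}\le\alpha_l$, $\|\mathbf U_l\|_{1,\infty}\le\beta_l$ and $\|\mathbf h_0\|_\infty\le B_{\mathbf h}$. Suppose that $\|\mathbf X_t\|_{2,\infty}\le\sqrt mB_{\mathbf x}$ for all $t$. Then*

$$\mathfrak R_S(\mathcal F_{d,T})\le\Gamma B_{\mathbf x}\sum_{k=1}^T\Lambda_0^{k-1}\sqrt{\frac{2\log(2^{dk+1}n)}m}+\Lambda_0^TB_{\mathbf h}\sqrt{\frac{2\log(2^{dT+1})}m}.\tag{4}$$

*In particular,*

$$\mathfrak R_S(\mathcal F_{d,T})\le\sqrt{\frac{2(4dT\log2+\log n+\log h)}m}\ \sqrt{\Gamma^2\Big(\frac{\Lambda_0^T-1}{\Lambda_0-1}\Big)^2B_{\mathbf x}^2+\Lambda_0^{2T}B_{\mathbf h}^2}.\tag{5}$$

The proof is in Section 4. With $B_{\mathbf h}=\|\mathbf h_0\|_\infty$, (5) is exactly inequality (15) of Joukovsky et al. [2021]. Their bound for $\ell_1$-$\ell_1$-RNN is the case $\alpha_2=\dots=\alpha_d$ and $\beta_1=\dots=\beta_d$.

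In (4), each input is charged only for the time steps between it and the output. This removes a factor $\sqrt T$ that remains in (5) even when $\Lambda_0<1$.

**Corollary 3.2.1** (A Bound Uniform in Time). *If in addition $\Lambda_0<1$ and $\mathbf h_0=\mathbf 0$, then for every $T$,*

$$\mathfrak R_S(\mathcal F_{d,T})\le\frac{\Gamma B_{\mathbf x}}{1-\Lambda_0}\sqrt{\frac2m\Big(\frac{d\log2}{1-\Lambda_0}+\log(2n)\Big)}.$$

*Proof.* Extend the sum in (4) to infinity. Apply Jensen's inequality with the probabilities $(1-\Lambda_0)\Lambda_0^{k-1}$, under which $k$ has mean $1/(1-\Lambda_0)$. ∎

### 3.2 EXTENSION TO TRAINABLE ACTIVATIONS

The side information is a second path from $\mathbf h_{t-1}^{(d)}$ to the output, and the norms in (5) do not control it. The reason is visible in (3), which gives

$$\Phi_{1,1,0}(3)=1,\qquad \Phi_{1,1,v}(u)=\min(u,v)\quad\text{for }u,v\in\{0,1\}.\tag{6}$$

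**Proposition 3.3** (Failure of the Unrestricted Statement). *Inequality (5) is false for reweighted-RNN with side information $\mathbf P\mathbf h_{t-1}^{(d)}$ and trainable $\mathbf P$.*

*Proof.* Take $d=1$, $T=2$, $n=h=m$ and $\mathbf h_0=\mathbf 0$. Set $\mathbf A=\mathbf D=\mathbf Z_1=\mathbf I$, $\mathbf g_1=\mathbf 1$ and $c=\lambda_1=\lambda_2=1$. By (2), $\mathbf U_1=\mathbf I$ and $\mathbf W_1=\mathbf 0$ for every $\mathbf P$.

Let $\mathbf x_{1,i}=3\mathbf e_i$ and $\mathbf x_{2,i}=\mathbf e_1$, where $\mathbf e_i$ is the $i$th standard basis vector. By (6), the first state on sample $i$ is $\mathbf e_i$. The first coordinate of the second state is then $P_{1i}$, provided $P_{1i}\in\{0,1\}$. The class therefore realizes all of $\{0,1\}^m$, so its complexity is at least $1/2$.

The norm hypotheses hold with $\alpha_1=1/3$, $\beta_1=1$, $B_{\mathbf x}=3$ and $B_{\mathbf h}=0$. The right side of (5) is then $8\sqrt{\log(16m)/m}$, which is below $0.28$ for $m=10^4$. ∎

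Supplement A shows that (5) fails even when $\mathbf P$ is a fixed permutation matrix. It also shows that (ii) and (iii) are needed when the side information is frozen. The next bound, proved in Supplement B, covers the full architecture and does not use Assumption 2.1.

**Proposition 3.4** (Fully Trainable Reweighted-RNN). *Let all parameters of reweighted-RNN be trainable, subject to the norm bounds of Theorem 3.2, to $\|\mathbf P\|_{1,\infty}\le B_{\mathbf P}$, and to all thresholds lying in $[0,\kappa]$. Put $L=\sum_{l=1}^d\Lambda_l$ and $\bar\Lambda=\Lambda_0+LB_{\mathbf P}$. The complexity of this class is at most*

$$\sqrt{\frac{2(dT\log(8m)+\log(2n))}m}\ \Big[(\Gamma B_{\mathbf x}+L\kappa)\frac{\bar\Lambda^T-1}{\bar\Lambda-1}+\bar\Lambda^TB_{\mathbf h}\Big].\tag{7}$$

## 4 PROOF OF THE MAIN BOUND

For a bounded random variable $Y$ and $q\ge1$, define

$$\rho_q(Y)=\inf_{s\in\mathbb R}\big\{s+q\,\mathbb E(Y-s)_+\big\}.$$

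This is the conditional value at risk, in the form given by Rockafellar and Uryasev [2000]. From the definition, $\rho_q(Y)$ is at least $\mathbb EY$ and is nondecreasing in $q$ and in $Y$. Moreover,

$$\rho_q(\alpha Y+\beta Y')\le\alpha\rho_q(Y)+\beta\rho_q(Y')\qquad(\alpha,\beta\ge0),\tag{8}$$

because $(\alpha Y+\beta Y'-\alpha s-\beta s')_+\le\alpha(Y-s)_++\beta(Y'-s')_+$.

For a nonempty bounded set $A\subset\mathbb R^m$, write $Z(A)=\sup_{\mathbf a\in A}|\langle\boldsymbol\epsilon,\mathbf a\rangle|$.

### 4.1 TWO LEMMAS

The first lemma says that removing an activation doubles $q$. It also follows from the Ledoux–Talagrand inequality. We obtain it directly by adjoining one point in the elementary contraction argument of Meir and Zhang [2003].

**Lemma 4.1.** *Let $\phi(\mathbf a)=(\phi_1(a_1),\dots,\phi_m(a_m))$, where each $\phi_i$ is 1-Lipschitz and $\phi_i(0)=0$. Then $\rho_q(Z(\phi(A)))\le\rho_{2q}(Z(A))$.*

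*Proof.* For bounded real families $(c_\omega)$, $(u_\omega)$ and a single random sign $\epsilon$,

$$2\,\mathbb E\sup_\omega(c_\omega+\epsilon u_\omega)=\sup_{\omega,\omega'}\big(c_\omega+c_{\omega'}+|u_\omega-u_{\omega'}|\big).\tag{9}$$

Applying a 1-Lipschitz function to the $u_\omega$ cannot increase the right side. Do this in each coordinate in turn, conditioning on the other signs. For every nonempty bounded $C\subset\mathbb R\times\mathbb R^m$, we get

$$\mathbb E\sup_{(c,\mathbf a)\in C}\big(c+\langle\boldsymbol\epsilon,\phi(\mathbf a)\rangle\big)\le\mathbb E\sup_{(c,\mathbf a)\in C}\big(c+\langle\boldsymbol\epsilon,\mathbf a\rangle\big).$$

Take $C=(\{-s\}\times A)\cup\{(0,\mathbf 0)\}$. Since $\phi(\mathbf 0)=\mathbf 0$, the extra point turns both suprema into positive parts. Hence

$$\mathbb E\Big(\sup_{\mathbf a\in A}\langle\boldsymbol\epsilon,\phi(\mathbf a)\rangle-s\Big)_+\le\mathbb E(Z(A)-s)_+.$$

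Adding the same inequality for $-\phi$ gives $\mathbb E(Z(\phi(A))-s)_+\le2\,\mathbb E(Z(A)-s)_+$ for every $s$, which proves the lemma. ∎

The second lemma is the finite class bound of Massart [2000], adapted to $\rho_q$.

**Lemma 4.2.** *If $A$ consists of at most $N$ vectors of Euclidean norm at most $r$, then $\rho_q(Z(A))\le r\sqrt{2\log(2Nq)}$.*

*Proof.* By scaling, assume $r=1$. Let $\tau=\sqrt{2\log(2Nq)}$. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{\tau Z(A)}\le2Ne^{\tau^2/2}=e^{\tau^2}/q$. Take $s=\tau-1/\tau$ and use $z_+\le e^{\tau z-1}/\tau$ to obtain

$$\rho_q(Z(A))\le s+\frac q\tau\,\mathbb Ee^{\tau Z(A)-\tau^2}\le s+\frac1\tau=\tau.\qquad∎$$

### 4.2 PROOF OF THEOREM 3.2

Let $\mathbf H_t^{(l)}\in\mathbb R^{h\times m}$ have the states of the $m$ samples as columns. Put

$$Z_{t,l}=\sup\|\mathbf H_t^{(l)}\boldsymbol\epsilon\|_\infty,\qquad Y_t=\|\mathbf X_t\boldsymbol\epsilon\|_\infty,$$

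where the supremum is over all networks in the class. Then $Z_{t,0}=Z_{t-1,d}$ and $m\mathfrak R_S(\mathcal F_{d,T})\le\mathbb EZ_{T,d}\le\rho_1(Z_{T,d})$.

Let $A$ be the set of rows of $\mathbf W_l\mathbf H_t^{(l-1)}+\mathbf U_l\mathbf X_t$, taken over all these networks. The bounds on the row norms give $Z(A)\le\alpha_lZ_{t,l-1}+\beta_lY_t$. By Assumption 2.1, $Z_{t,l}=Z(\phi(A))$, where $\phi_i$ is the activation on sample $i$. Lemma 4.1 and (8) now give the recursion

$$\rho_q(Z_{t,l})\le\alpha_l\,\rho_{2q}(Z_{t,l-1})+\beta_l\,\rho_{2q}(Y_t).\tag{10}$$

Apply it for $l=d,\dots,1$ and use monotonicity in $q$:

$$\rho_q(Z_{t,d})\le\Lambda_0\,\rho_{2^dq}(Z_{t-1,d})+\Gamma\rho_{2^dq}(Y_t).$$

Apply this for $t=T,\dots,1$, starting from $q=1$:

$$m\mathfrak R_S(\mathcal F_{d,T})\le\Gamma\sum_{k=1}^T\Lambda_0^{k-1}\rho_{2^{dk}}(Y_{T+1-k})+\Lambda_0^T\rho_{2^{dT}}(Z_{0,d}).$$

Lemma 4.2 applies to $Y_t$ with $N=n$ and $r=\sqrt mB_{\mathbf x}$. It applies to $Z_{0,d}\le|\langle\boldsymbol\epsilon,B_{\mathbf h}\mathbf 1\rangle|$ with $N=1$ and $r=\sqrt mB_{\mathbf h}$. This proves (4).

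Finally, replace $k$ by $T$ under the square roots in (4), and apply the Cauchy–Schwarz inequality to the two resulting terms. This gives (5), because

$$\log(2^{dT+1}n)+\log(2^{dT+1})=(2dT+2)\log2+\log n\le4dT\log2+\log n+\log h.\qquad∎$$

## 5 CONCLUSIONS

For fixed activations, the bound of Joukovsky et al. follows from the linear recursion (10). Each layer doubles the parameter $q$, and the inputs contribute only $\sqrt{\log(2nq)}$, which accounts for the factor $\sqrt{dT}$. For the unrestricted architecture the published inequality is false, and Proposition 3.4 replaces it with a bound that includes the side information. We have not determined whether (5) holds in every intermediate case, such as trained thresholds with $\lambda_2=0$.

## SUPPLEMENTARY MATERIAL

### A NECESSITY OF THE CONDITIONS ON THE ACTIVATION

Each example has $d=1$ and $\alpha_1=\beta_1=1$, uses the proximal activation, and violates just one condition of Assumption 2.1.

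**Condition (i), with a fixed permutation $\mathbf P$.** Let $m=2^{T-1}$, $n=m+1$, $\mathbf h_0=\mathbf 0$ and $\mathbf x_{t,i}=3(\mathbf 1-\mathbf e_i)$. Set all thresholds to 1. Arrange units $1,\dots,2m-1$ as a binary tree in which each $k<m$ has children $2k$ and $2k+1$. Given $J\subseteq\{1,\dots,m\}$, define three matrices:

- $\mathbf Q$ is a permutation matrix with $(\mathbf Q\mathbf z)_k=z_{2k}$ for $k<m$.
- $\mathbf V$ satisfies $(\mathbf V\mathbf z)_k=z_{2k+1}$ for $k<m$, and its other rows are zero.
- $\mathbf E$ makes the $j$th leaf read input coordinate $j$ if $j\in J$, and coordinate $m+1$ otherwise. Its other rows are zero.

Add $n$ further units, and set $c=1$, $\mathbf A=\mathbf I_n$ and

$$\mathbf D=\begin{pmatrix}\mathbf 0&\mathbf I_n\end{pmatrix},\qquad \mathbf P=\begin{pmatrix}\mathbf Q&\mathbf 0\\\mathbf 0&\mathbf I_n\end{pmatrix},\qquad \mathbf Z_1=\begin{pmatrix}\mathbf V\mathbf Q^{\mathrm T}&\mathbf E\\\mathbf 0&\mathbf 0\end{pmatrix}.$$

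By (2), $\mathbf W_1$ and $\mathbf U_1$ are $\mathbf V$ and $\mathbf E$ padded with zeros. By (6), the leaves take values in $\{0,1\}$ at time 1, and the root at time $T$ is their minimum. This minimum is zero on sample $i$ exactly when $i\in J$. The complexity is thus at least $1/2$, whereas the right side of (5) is $O(T^{3/2}2^{-T/2})$.

**Condition (ii).** Split $m=k^2$ samples into blocks $I_1,\dots,I_k$ of size $k$. Take $T=k+1$, $n=1$, zero inputs, $\mathbf h_0=\mathbf 1$ and all thresholds equal to 1. Use an output unit and one unit $(t,J)$ for each $t\le k$ and $J\subseteq I_t$, so that $h=k2^k+1$. Freeze the side information of $(t,J)$ at 0 on the samples in $J$, and freeze all other side information at 1.

Given sets $J_t\subseteq I_t$, let $\mathbf W_1$ copy values along the chain $(1,J_1)\to\dots\to(k,J_k)\to\text{output}$, with the first unit reading itself. By (6), the output at time $T$ is the indicator of the complement of $\bigcup_tJ_t$. The complexity is again at least $1/2$, whereas the right side of (5) is $O(k^{-1/2})$.

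**Condition (iii).** By (3), $\Phi_{1,2,2}(u)=u+1$ on $[-1,1]$. Use this activation with $n=h=1$, $T=2$, zero inputs and $\mathbf h_0=0$. The output is $1+\mathbf W_1$, with $\mathbf W_1\in[-1,1]$. The complexity is $\frac1m\mathbb E|\sum_i\epsilon_i|>0$, whereas the right side of (5) is zero.

### B PROOF OF PROPOSITION 3.4

We add two known devices to Section 4: independent signs for a second argument, as in Maurer [2016], and a finite net of activations, as in Nakhleh and Nowak [2026]. By (3), $\Phi_{a,b,0}(0)=0$ and

$$|\Phi_{a,b,v}(u)-\Phi_{a',b',v'}(u')|\le\max\big(|u-u'|,|v-v'|\big)+|a-a'|+|b-b'|.\tag{11}$$

**Fixed thresholds.** Fix $a,b$ and let $\psi(u,v)$ be either $\Phi_{a,b,v}(u)$ or its negative. For a random sign $\sigma$, we have $\max(|x|,|y|)=\mathbb E|x+\sigma y|$. Hence (9) and (11) give

$$\begin{aligned}2\,\mathbb E\sup_\omega\big(c_\omega+\epsilon\psi(u_\omega,v_\omega)\big)&\le\mathbb E_\sigma\sup_{\omega,\omega'}\big(c_\omega+c_{\omega'}+|u_\omega-u_{\omega'}+\sigma(v_\omega-v_{\omega'})|\big)\\&=2\,\mathbb E\sup_\omega\big(c_\omega+\epsilon u_\omega+\epsilon'v_\omega\big),\end{aligned}$$

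where $\epsilon'=\epsilon\sigma$ is a sign independent of $\epsilon$. Apply this in each coordinate and adjoin the zero point, as in Lemma 4.1. For nonempty bounded $A,A'\subset\mathbb R^m$, the result is

$$\mathbb E\Big(\sup_{\mathbf u\in A,\,\mathbf v\in A'}\langle\boldsymbol\epsilon,\psi(\mathbf u,\mathbf v)\rangle-s\Big)_+\le\mathbb E\big(Z(A)+Z'(A')-s\big)_+,\tag{12}$$

where $Z'$ is defined like $Z$ using an independent copy of $\boldsymbol\epsilon$.

**Trained thresholds.** Define $Z_{t,l}$, $Y_t$ and $A$ as in Section 4.2, now for the fully trainable class. Let $A'$ be the set of all rows of the matrices $\mathbf P\mathbf H_{t-1}^{(d)}$, so that $Z(A')\le B_{\mathbf P}Z_{t-1,d}$.

Divide $[0,\kappa]^2$ into $\lceil\sqrt m\rceil^2\le4m$ equal squares. At step $(t,l)$ only, round each unit's pair of thresholds to the centre of its square. By (11), each output changes by at most $\kappa/\sqrt m$, so $Z_{t,l}$ changes by at most $\kappa\sqrt m$. Sum (12) over the at most $8m$ choices of a centre and a sign, and use (8):

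$$\rho_q(Z_{t,l})\le\alpha_l\rho_{8mq}(Z_{t,l-1})+\beta_l\rho_{8mq}(Y_t)+B_{\mathbf P}\rho_{8mq}(Z_{t-1,d})+\kappa\sqrt m.$$

Iterating over the layers, with $Q=(8m)^d$, gives

$$\rho_q(Z_{t,d})\le\bar\Lambda\rho_{Qq}(Z_{t-1,d})+\Gamma\rho_{Qq}(Y_t)+L\kappa\sqrt m.$$

Now iterate over time from $q=1$ and apply Lemma 4.2 with $q\le Q^T$. Writing $\tau=\sqrt{2\log(2nQ^T)}$, we find that $\sqrt m$ times the complexity is at most

$$(\tau\Gamma B_{\mathbf x}+L\kappa)\frac{\bar\Lambda^T-1}{\bar\Lambda-1}+\tau\bar\Lambda^TB_{\mathbf h}.$$

Since $\tau\ge1$, this proves (7). ∎
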